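# Decentralized Guesswork with an Unlimited Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study brute-force attacks in which agents observe a secret string through independent copies of a discrete memoryless channel and guess it without communicating. For uniform bits and a BEC or BSC, two agents who pool their observations are known to have a smaller average guesswork exponent than any fixed number who do not. We take the limits in the other order: the number of agents is unlimited, every query is charged, and an agent may pass for free. For every distribution on binary strings of length $n$ and every binary-input channel, we determine the least value of each positive moment of the number of queries, within a factor polynomial in $n$. The channel enters only through its extreme likelihood ratios.

The known comparison is reversed. For nondegenerate i.i.d. bits and any channel that is neither perfect nor useless, the decentralized agents have a strictly smaller average guesswork exponent than two centralized agents. This can fail against three. For full-support i.i.d. strings over larger alphabets, we find the typical growth rate of the number of queries when the channel has no zero entries, and we characterize the channels whose exponent is zero.

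## I. Introduction

Suppose that a password $X\in\mathcal X^n$ has leaked to $m$ agents, each through an independent copy of a noisy channel. Salamatian, Beirami, Cohen and Médard [1] compared two attacks in this situation. In the centralized attack the agents pool their observations. In the decentralized attack each agent guesses from its own observation until one of them succeeds. For uniform bits observed through a binary erasure channel (BEC) or a binary symmetric channel (BSC), they found that two centralized agents have a smaller average guesswork exponent than any fixed number of decentralized agents. They stress that $n\to\infty$ is taken before $m\to\infty$ and that the limits cannot be interchanged.

We ask what the other order of limits gives. Elapsed time is then the wrong cost, since $|\mathcal X|^n$ agents can try one string each. We count instead the total number of queries that the system receives. For fixed $m$ this leaves the exponents of [1] unchanged. For unlimited $m$ it measures the protection that a password retains against any number of leaks, provided that their holders do not communicate.

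An unlimited population, which we call a *crowd*, can afford to have almost all of its members stay silent. It may let an agent query only when that agent holds an exceptionally informative observation. It may also order its queries so that early failures sharpen the evidence of later agents. We determine how much can be gained in these ways.

**Related Work:** Guesswork was introduced by Massey [3], and Arıkan [4] determined its moments within logarithmic factors. Multi-user guesswork is treated in [5]. The closest works are [1] and its extension [2] to general channels, both of which fix the number of agents. Total query counts for arbitrarily many asynchronous agents are studied in [6], [7], where independent random guesses are shown to attain the exponent of a single guesser. Our attack is a variant of theirs in which agents may pass.

Extreme likelihood ratios are known to govern hypothesis testing with finite memory [8] and hypothesis testing with postselection [9]. The parameter $\theta$ below is a function of the Hilbert projective metric that appears in [9], and the idea of waiting for an extreme observation comes from these works. They concern the error probability of a binary test. Our converse concerns exponentially many hypotheses and agents who may submit long lists.

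**Main Contribution:** For binary passwords with an arbitrary distribution, Theorem 1 gives an analogue of Arıkan's inequalities for a crowd. In particular, the average guesswork of the crowd equals, up to a polynomial factor, that of a single agent observing a BEC with an explicit erasure probability. Corollary 2 compares the crowd with centralized agents.

For full-support i.i.d. passwords on any finite alphabet, Theorem 2 gives a single-letter threshold rate with a strong converse, assuming that the channel has no zero entries. It also bounds the moment exponents. Theorem 3 decides, for every channel, whether the exponent is zero. Section II describes the setting, Section III treats binary inputs, and Section IV treats larger alphabets.

## II. Preliminaries

### A. Notations

The alphabets $\mathcal X$ and $\mathcal Y$ are finite, $q=|\mathcal X|\ge2$, and logarithms are natural. We write $a,b$ for input letters, $x,z$ for input strings, $d(x,z)$ for Hamming distance, and $D(\cdot\|\cdot)$ for KL-divergence.

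The password has law $P$ on $\mathcal X^n$. We write $P=p^n$ in the i.i.d. case, and then **always assume that $p$ has full support**. Given $X=x$, the observations $Y_{(1)},\dots,Y_{(m)}$ are independent with law $W^n(y|x)=\prod_iW(y_i|x_i)$. The smallest positive entry of $W$ is $w$, and $\alpha>0$ is the order of the moment.

For $g:\mathcal X^n\to[0,\infty)$, define

$$T_ng(x)=\min_{y:\,W^n(y|x)>0}\ \sum_z g(z)\frac{W^n(y|z)}{W^n(y|x)}.$$

For a map $f:\mathcal X^n\to\mathcal Y^n$ with $W^n(f(x)|x)>0$ for all $x$, define the matrix

$$L_f(x,z)=\frac{W^n(f(x)|z)}{W^n(f(x)|x)}.$$

### B. Background on Centralized Guesswork

Let $\mathcal G^{(c)}_\alpha(m)$ be the least value of $\mathbb E[G(X|Y_{(1)},\dots,Y_{(m)})^\alpha]$, where $G$ is the position of $X$ in a list built from all $m$ observations.

For $t\in[0,1]$, put $K_t(x,z)=t^{d(x,z)}$, with $0^0=1$. This matrix is a tensor power of $(1-t)I+t\mathbf 1\mathbf 1^{\mathsf T}$, so it is positive semidefinite. Define

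$$\Lambda_\alpha(P,t)=\inf_{u>0}\sum_xP(x)\left(\frac{K_tu(x)}{u(x)}\right)^{\alpha}.\tag{1}$$

This quantity is nondecreasing in $t$, and $\Lambda_\alpha(P,0)=1$.

**Lemma 1.**

(a) *If $k:\mathcal X^n\to(0,\infty)$ satisfies*

$$v^{\mathsf T}K_tv\le\sum_xk(x)v(x)^2\qquad\text{for all }v\ge0,\tag{2}$$

*then $\Lambda_\alpha(P,t)\le\sum_xP(x)k(x)^\alpha$.*

(b) $\Lambda_1(P,t)=\sum_{x,z}\sqrt{P(x)P(z)}\;t^{d(x,z)}$.

(c) $\Lambda_\alpha(p^n,t)=\Lambda_\alpha(p,t)^n$.

For $t=1$, condition (2) is Kraft's inequality $\sum_x1/k(x)\le1$.

*Proof.* The case $t=0$ is immediate, so let $t>0$.

(a) Perron's theorem gives $u>0$ and $c>0$ with $K_tu(x)=c\,k(x)u(x)$ for all $x$. Taking $v=u$ in (2) gives $c\le1$.

(b) Pair the terms $(x,z)$ and $(z,x)$ in (1) and apply the AM–GM inequality. The choice $u=\sqrt P+\eta$ approaches equality as $\eta\downarrow0$.

(c) The objective in (1) is convex in $\log u$. With $k=K_tu/u$, its stationarity conditions are

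$$\sum_xP(x)k(x)^{\alpha-1}K_t(x,z)\frac{u(z)}{u(x)}=P(z)k(z)^\alpha\qquad\text{for all }z.$$

For $n=1$ a minimizer exists, because the objective is scale invariant and diverges as $\max u/\min u\to\infty$. Both sides of the conditions factor over coordinates. Hence the tensor power of this minimizer is a minimizer for $p^n$. ∎

For binary inputs, let $Z=\sum_y\sqrt{W(y|0)W(y|1)}$ be the Bhattacharyya parameter. The next lemma follows from Arıkan's argument [4], and at $\alpha=1$ it is a form of his inequalities.

**Lemma 2.** *Let $\mathcal X=\{0,1\}$. If $\alpha\ge1$, then $\Lambda_\alpha(P,Z^m)\le(n+1)^\alpha\mathcal G^{(c)}_\alpha(m)$. If $\alpha\le1$, then $\mathcal G^{(c)}_\alpha(m)\le\Lambda_\alpha(P,Z^m)$.*

*Proof.* Let $V$ be the channel from $X$ to the pooled observations, and let $K=K_{Z^m}$. Then $K(x,z)=\sum_y\sqrt{V(y|x)V(y|z)}$. Every list satisfies $\sum_x1/G(x|y)\le n+1$, so Cauchy–Schwarz gives

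$$v^{\mathsf T}Kv=\sum_y\Big(\sum_xv(x)\sqrt{V(y|x)}\Big)^2\le(n+1)\sum_xv(x)^2\,\mathbb E[G\mid X=x].$$

Lemma 1(a) and Jensen's inequality give the first claim.

For the second, list the strings in decreasing order of $u(x)\sqrt{V(y|x)}$. Then $G(x|y)\,u(x)\sqrt{V(y|x)}\le\sum_zu(z)\sqrt{V(y|z)}$, and so $\mathbb E[G\mid X=x]\le Ku(x)/u(x)$. Apply Jensen's inequality and optimize over $u$. ∎

### C. Setting

**Decentralized Mechanism:** Before receiving their observations, the agents agree on a *schedule*. This is a finite sequence of slots, each owned by one agent. In each slot the owner either passes or queries one string, as a function of its own observation only. Agents see neither the queries of others nor their number. Every schedule ends with a sweep through $\mathcal X^n$, so success is certain.

Let $N$ be the total number of queries up to and including the first correct one, with repetitions counted. Define

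$$\mathcal G^{(d)}_\alpha(m)=\inf_{\text{schedules}}\mathbb E[N^\alpha],\qquad \mathcal G^{(d)}_\alpha(\infty)=\lim_{m\to\infty}\mathcal G^{(d)}_\alpha(m).$$

The limit exists because additional agents can always pass. Randomized schedules do not lower the infimum, since their randomness can be fixed. When the following limit exists, the *crowd exponent* is

$$E^{(\infty)}_\alpha=\lim_{n\to\infty}\frac1n\log\mathcal G^{(d)}_\alpha(\infty).$$

To relate this to [1], let $G_i$ be the position of $X$ in the list of agent $i$, completed arbitrarily. Every schedule has $N\ge\min_iG_i$, and taking turns gives $N\le m\min_iG_i$. For uniform bits and a BEC or BSC, choosing the lists jointly does not change the exponent of $\min_iG_i$ [2]. Thus for fixed $m$ the exponent of $\mathcal G^{(d)}_\alpha(m)$ is the decentralized exponent of [1].

The next two lemmas give the attack and the converse used throughout. Let $\Gamma_k$ be a geometric variable on $\{1,2,\dots\}$ with mean $k$.

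**Lemma 3.** *Given $f$ and $u>0$, put $k(z)=\sum_xu(x)L_f(x,z)/u(z)$. There are randomized schedules for which, given $X=z$, the variable $N$ converges in law to $\Gamma_{k(z)}$ as $m\to\infty$. Moreover,*

$$\mathcal G^{(d)}_\alpha(\infty)\le\sum_zP(z)\,\mathbb E[\Gamma_{k(z)}^\alpha]\le\lceil\alpha\rceil!\sum_zP(z)k(z)^\alpha.$$

*Proof.* Each agent independently draws a candidate $x$ with probability proportional to $u(x)/W^n(f(x)|x)$. In its single slot, it queries $x$ if its observation is $f(x)$, and passes otherwise.

Given $X=z$, successive queries are independent, and each equals $x$ with probability proportional to $u(x)L_f(x,z)$. Each is therefore correct with probability $1/k(z)$. With infinitely many agents, the cost $N_\infty$ has the law of $\Gamma_{k(z)}$. With $m$ agents followed by the sweep, the cost is at most $N_\infty+q^n$, and almost surely it equals $N_\infty$ for large $m$. Dominated convergence gives the first inequality.

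For $j=\lceil\alpha\rceil$, we have $\mathbb E\Gamma_k^j\le\mathbb E[\Gamma_k(\Gamma_k+1)\cdots(\Gamma_k+j-1)]=j!\,k^j$. Jensen's inequality gives the second. ∎

**Lemma 4.** *Fix a deterministic schedule with any number of agents, and let $k\ge1$ and $0<\lambda\le1$. Suppose that $\Pr(N\le k\mid X=x)\ge\lambda$ for every $x\in A$. Then $A$ has a linear order $\preceq$ such that, with $A_x=\{z\in A:z\succeq x\}$,*

$$\sum_{x\in A}T_n\mathbf 1_{A_x}(x)\le\frac{18k}{\lambda^2}|A|.\tag{3}$$

*Proof.* Modify the schedule so that each agent always passes once it has made $\lfloor k\rfloor$ queries. The first $\lfloor k\rfloor$ queries of the attack are unchanged. Run the modified schedule to its end, ignoring success. Let $M_j$ be the number of queries in the first $j$ slots, and put $\mu_j(x)=\mathbb E[M_j\mid X=x]$. Given $X=x$, the count $M_j$ is a sum over agents of independent variables in $[0,k]$. Its variance is therefore at most $k\mu_j(x)$.

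Let $\tau(x)$ be the first slot $j$ with $\mu_j(x)\ge8k/\lambda$, or the last slot if there is none. Since $\mu_j$ increases by at most one per slot,

$$\mu_{\tau(x)}(x)\le9k/\lambda.\tag{4}$$

We claim that, given $X=x\in A$, the string $x$ is queried by slot $\tau(x)$ with probability at least $\lambda/2$. This is clear if $\tau(x)$ is the last slot. Otherwise, Chebyshev's inequality gives

$$\Pr(M_{\tau(x)}\le k\mid X=x)\le\frac{4k}{\mu_{\tau(x)}(x)}\le\frac\lambda2.$$

The claim follows, because $N\le k$ and $M_{\tau(x)}>k$ together imply that $x$ has been queried by slot $\tau(x)$.

Let $r_x(y)$ be the number of slots $j\le\tau(x)$ whose owner would query $x$ on observing $y$. By the claim and the union bound,

$$\sum_yr_x(y)W^n(y|x)\ge\lambda/2.\tag{5}$$

Order $A$ by increasing $\tau$, breaking ties arbitrarily. If $x\preceq z$, the slots counted by $r_x$ occur no later than $\tau(z)$. A slot and an observation determine at most one query, so (4) gives

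$$\sum_{x\preceq z}\sum_yr_x(y)W^n(y|z)\le9k/\lambda.$$

Sum this over $z\in A$, and use $\sum_{z\in A_x}W^n(y|z)\ge W^n(y|x)\,T_n\mathbf 1_{A_x}(x)$ together with (5). ∎

## III. Binary-Input Channels

### A. Decentralized Mechanism

Let $\mathcal X=\{0,1\}$, and define three numbers in $[0,1]$:

$$\theta_0=\min_{y:W(y|0)>0}\frac{W(y|1)}{W(y|0)},\qquad\theta_1=\min_{y:W(y|1)>0}\frac{W(y|0)}{W(y|1)},\qquad\theta=\sqrt{\theta_0\theta_1}.$$

**Theorem 1.** *For every binary-input channel, every distribution $P$ on $\{0,1\}^n$ and every $\alpha>0$,*

$$\frac{\Lambda_\alpha(P,\theta)}{2\,\big(288(n+1)^3\big)^{\alpha}}\ \le\ \mathcal G^{(d)}_\alpha(\infty)\ \le\ \lceil\alpha\rceil!\;\Lambda_\alpha(P,\theta).$$

Parts (b) and (c) of Lemma 1 then give the exponents.

**Corollary 1.** *For i.i.d. bits with law $(p_0,p_1)$,*

$$E^{(\infty)}_\alpha=\min_{s>0}\log\big[p_0(1+\theta s)^\alpha+p_1(1+\theta/s)^\alpha\big].$$

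*In particular, $E^{(\infty)}_1=\log(1+2\theta\sqrt{p_0p_1})$. For uniform bits, $E^{(\infty)}_\alpha=\alpha\log(1+\theta)$.*

The last formula follows from symmetry and convexity in $\log s$.

**Remark 1.** A BEC with erasure probability $\theta$ has Bhattacharyya parameter $\theta$. By Lemma 2, the crowd therefore has the same average guesswork as one agent observing this BEC, up to a factor polynomial in $n$. This holds for every password distribution.

**Remark 2.** For uniform bits and a BSC with crossover probability $\delta\le1/2$, the exponent of $m$ decentralized agents is $\alpha H_{m/(m+\alpha)}(\delta)$, where $H_\beta$ is the binary Rényi entropy [1]. As $m\to\infty$ this tends to $\alpha$ times the Shannon entropy. Here $\theta=\delta/(1-\delta)$, so the other order of limits gives $-\alpha\log(1-\delta)$, which is $\alpha$ times the min-entropy. In this case it is optimal in exponent for each agent to query its own observation once.

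*Proof of Theorem 1.* Let $|x|$ be the Hamming weight of $x$. Let $n_{ab}$ count the positions with $x_i=a$ and $z_i=b$. Whenever $W^n(y|x)>0$,

$$\frac{W^n(y|z)}{W^n(y|x)}\ge\theta_0^{n_{01}}\theta_1^{n_{10}}.\tag{6}$$

Equality holds for $y=f(x)$, where $f$ replaces each bit $a$ by an output attaining $\theta_a$.

*Upper bound.* Apply Lemma 3 with this $f$ and the weights $u(x)s^{|x|}$. Since $|x|-|z|=n_{10}-n_{01}$,

$$k(z)=\sum_x\frac{u(x)}{u(z)}(\theta_0/s)^{n_{01}}(\theta_1s)^{n_{10}}.$$

If $\theta>0$, the choice $s=\sqrt{\theta_0/\theta_1}$ gives $k=K_\theta u/u$, and we optimize over $u$. If $\theta_0=0$, let $s\to0$, and if $\theta_1=0$, let $s\to\infty$. In either case $k\to1$.

*Lower bound.* Fix a deterministic schedule. Let $k(x)$ be the least $k\in\{1,2,4,\dots,2^{n-1}\}$ with $\Pr(N\le k\mid X=x)\ge1/2$, or $2^n$ if there is none. Then $\Pr(N>k(x)/2\mid X=x)\ge1/2$, so

$$\mathbb E[N^\alpha]\ge\frac12\sum_xP(x)\big(k(x)/2\big)^\alpha.\tag{7}$$

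We show that a polynomial multiple of $k(\cdot)$ satisfies (2).

Partition the strings according to the pair $(|x|,k(x))$. There are at most $(n+1)^2$ classes. Fix a class $C$, let $k$ be the common value of $k(x)$ on it, and let $A\subseteq C$. Strings of equal weight have $n_{01}=n_{10}$, so the right side of (6) equals $K_\theta(x,z)$ on $C$. If $k<2^n$, Lemma 4 with $\lambda=1/2$ yields

$$\mathbf 1_A^{\mathsf T}K_\theta\mathbf 1_A\le2\sum_{x\in A}\sum_{z\in A_x}K_\theta(x,z)\le2\sum_{x\in A}T_n\mathbf 1_{A_x}(x)\le144\,k|A|.\tag{8}$$

If $k=2^n$, the same final bound holds because $\mathbf 1_A^{\mathsf T}K_\theta\mathbf 1_A\le|A|^2$.

Since $K_\theta$ is positive semidefinite, $\|v\|_\theta=(v^{\mathsf T}K_\theta v)^{1/2}$ is a seminorm. Let $v\ge0$ be supported on $C$, with entries $v_1\ge\dots\ge v_{|C|}$, and put $v_{|C|+1}=0$. Then $v$ is the sum over $j$ of $v_j-v_{j+1}$ times the indicator of a $j$-element subset of $C$. By (8) and the triangle inequality,

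$$\|v\|_\theta\le12\sqrt k\sum_j(v_j-v_{j+1})\sqrt j=12\sqrt k\sum_jv_j\big(\sqrt j-\sqrt{j-1}\big).$$

Now $(\sqrt j-\sqrt{j-1})^2\le1/j$ and $\sum_{j\le2^n}1/j\le n+1$. Cauchy–Schwarz therefore gives $\|v\|_\theta^2\le144(n+1)k\sum_xv(x)^2$.

An arbitrary $v\ge0$ is the sum of its restrictions to the classes. The triangle inequality and Cauchy–Schwarz give

$$v^{\mathsf T}K_\theta v\le144(n+1)^3\sum_xk(x)v(x)^2.$$

Lemma 1(a) and (7) complete the proof. ∎

### B. Comparison with the Centralized Mechanism

**Corollary 2.** *Consider any binary-input channel.*

(a) *If $\alpha\ge1$ and $Z^m\ge\theta$, then for every $P$,*
$$\mathcal G^{(d)}_\alpha(\infty)\le\lceil\alpha\rceil!\,(n+1)^\alpha\,\mathcal G^{(c)}_\alpha(m).$$
*The condition $Z^m\ge\theta$ always holds for $m=2$.*

(b) *If $\alpha\le1$ and $Z^m\le\theta$, then for every $P$,*
$$\mathcal G^{(c)}_\alpha(m)\le2\big(288(n+1)^3\big)^\alpha\,\mathcal G^{(d)}_\alpha(\infty).$$

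(c) *For i.i.d. bits and $\alpha=1$, the crowd has a strictly smaller exponent than $m$ centralized agents if and only if $Z^m>\theta$. This holds for $m=2$ whenever $0<Z<1$.*

*Proof.* The two inequalities follow from Theorem 1, Lemma 2 and the monotonicity of $\Lambda_\alpha$. The criterion in (c) follows because the centralized exponent is $\log(1+2Z^m\sqrt{p_0p_1})$.

It remains to compare $Z^2$ with $\theta$. The number $Z$ is the mean of $\sqrt{W(y|1)/W(y|0)}$ under $W(\cdot|0)$, so $Z\ge\sqrt{\theta_0}$. Likewise $Z\ge\sqrt{\theta_1}$, and hence $Z^2\ge\theta$. If $Z^2=\theta>0$, the two rows of $W$ have the same support and a constant ratio on it. They are then equal, and $Z=1$. ∎

**Remark 3.** The number two cannot be raised. A BSC with $\delta=0.01$ has $Z^3<0.008<\theta$, so three centralized agents beat the crowd on average. For $\delta=0.1$, the crowd beats four centralized agents and loses to five.

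## IV. Larger Alphabets

### A. Channels without Zero Entries

For $q\ge3$, an input need not have one output that is extreme against all other inputs. The choice of output then becomes part of the optimization. For a distribution $Q$ on $\mathcal X$ and a map $f:\mathcal X\to\mathcal Y$, define

$$h(Q)=\inf_{g>0}\sum_aQ(a)\log\frac{T_1g(a)}{g(a)},\qquad h_f(Q)=\inf_{g>0}\sum_aQ(a)\log\frac{L_fg(a)}{g(a)}.$$

These are functionals of Donsker–Varadhan type [10], and $h=\min_fh_f$. If $g(a|y)$ denotes the posterior under a prior proportional to $g$, then

$$h(Q)=\inf_{g>0}\sum_aQ(a)\min_y\log\frac1{g(a|y)}.$$

Replacing the minimum over $y$ by the average under $W(\cdot|a)$ gives the conditional Shannon entropy.

**Theorem 2.** *Suppose that $W$ has no zero entries and $P=p^n$.*

(a) *If $R>h(p)$, there are schedules with $\Pr(N\le e^{nR})\to1$. If $R<h(p)$, this probability tends to zero exponentially in $n$, uniformly over schedules and numbers of agents.*

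(b) *For every $\alpha>0$, all limit points of $\frac1n\log\mathcal G^{(d)}_\alpha(\infty)$ lie between*

$$\max_Q\big[\alpha h(Q)-D(Q\|p)\big]\qquad\text{and}\qquad\min_f\max_Q\big[\alpha h_f(Q)-D(Q\|p)\big].$$

(c) *If a unique $f$ minimizes $h_f(p)$, the two bounds coincide for all sufficiently small $\alpha$.*

The converse must allow the output used for a string to depend on the whole string. The next lemma handles this by a concentration argument in the spirit of the blowing-up method [11].

We use McDiarmid's inequality [12]. Suppose that a function of $n$ independent variables changes by at most $b$ when one variable changes. Then each one-sided deviation of at least $n\eta$ from its mean has probability at most $e^{-2n\eta^2/b^2}$.

**Lemma 5.** *Suppose that $W$ has no zero entries, and let $0<\eta<1$. There is $c>0$ such that, for all $n$ and $Q$, if $Q^n(A)>e^{-cn}$ and $Q^n(B)>e^{-cn}$, then some $x\in A$ satisfies*

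$$T_n\mathbf 1_B(x)\ge e^{n(h(Q)-3\eta)}.$$

*Proof.* Let $T^{(i)}$ be $T_1$ acting on coordinate $i$. For fixed $y$, the linear operator inside the definition of $T_n$ is a composition of $n$ order-preserving operators, one for each coordinate. The $i$th of these dominates $T^{(i)}$. Hence $T_ng\ge T^{(1)}\cdots T^{(n)}g$.

Conditioning on the other coordinates gives $\mathbb E_{Q^n}\log T^{(i)}g\ge\mathbb E_{Q^n}\log g+h(Q)$ for every $g>0$. Applying this $n$ times, we obtain

$$\mathbb E_{Q^n}\log T_ng\ge\mathbb E_{Q^n}\log g+nh(Q).\tag{9}$$

Put $\gamma=\eta w/q$ and $g(x)=\sum_{z\in B}\gamma^{d(x,z)}$. For any input letter $a$ and output letter $y$,

$$W(y|a)+\gamma\sum_{b\ne a}W(y|b)\le(1+\eta)W(y|a).$$

Taking products over coordinates gives $T_ng\le e^{n\eta}\,T_n\mathbf 1_B$.

Changing one letter of $x$ changes $\log g(x)$ by at most $\log(1/\gamma)$. It changes $\log T_ng(x)$ by at most $\log(1/w)\le\log(1/\gamma)$, since $x$ appears only in the denominator $W^n(y|x)$.

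Take $c=2\eta^2/(\log\gamma)^2$. Since $\log g\ge0$ on $B$ and $Q^n(B)>e^{-cn}$, McDiarmid's inequality gives $\mathbb E_{Q^n}\log g\ge-n\eta$. By (9) and a second use of that inequality, some $x\in A$ has $\log T_ng(x)\ge n(h(Q)-2\eta)$. The lemma follows. ∎

*Proof of Theorem 2. Converse.* Fix $Q$ with $h(Q)>0$, since otherwise the lower bounds are trivial. Fix $0<\eta<\min\{1,h(Q)/6\}$ and a deterministic schedule. Put

$$k=e^{n(h(Q)-6\eta)},\qquad\lambda=e^{-n\eta},\qquad F=\{x:\Pr(N\le k\mid X=x)\ge\lambda\}.$$

We claim that, whenever $e^{n\eta}>72$,

$$Q^n(F)\le4(n+1)^qe^{-cn}.\tag{10}$$

Otherwise, the intersection $A$ of $F$ with some type class has $Q^n(A)>4e^{-cn}$. Order $A$ as in Lemma 4, and let $B$ consist of its last $\lceil|A|/2\rceil$ elements. Each $x$ among the first $\lceil|A|/2\rceil$ elements has $B\subseteq A_x$. By (3), at least $|A|/4$ of these elements satisfy

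$$T_n\mathbf 1_B(x)\le72k/\lambda^2<e^{n(h(Q)-3\eta)}.$$

As $Q^n$ is constant on $A$, both this set of elements and $B$ have measure greater than $e^{-cn}$. This contradicts Lemma 5 and proves (10).

For $Q=p$, we have $\Pr(N\le k)\le p^n(F)+\lambda$. With (10), this gives the converse in (a).

For general $Q$, (10) and the law of large numbers for $\log(Q^n/p^n)$ give $p^n(F^c)\ge\frac12e^{-n(D(Q\|p)+\eta)}$ for large $n$, uniformly over schedules. Therefore

$$\mathbb E[N^\alpha]\ge\tfrac12(1-\lambda)\,k^\alpha e^{-n(D(Q\|p)+\eta)}.$$

Letting $n\to\infty$ and then $\eta\to0$ gives the lower bound in (b).

*Achievability.* For $f:\mathcal X\to\mathcal Y$ and $u:\mathcal X\to(0,\infty)$, write $k_u=L_f^{\mathsf T}u/u$. Applying Lemma 3 with $f$ acting letter by letter and with product weights gives $k(z)=\prod_ik_u(z_i)$.

For $Q$ of full support, we have

$$\inf_u\mathbb E_Q\log k_u\le h_f(Q).\tag{11}$$

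Indeed, given $g>0$, put $u=Q/(L_fg)$. Then

$$\mathbb E_Q\log k_u-\mathbb E_Q\log\frac{L_fg}{g}=\mathbb E_Q\log\frac{g\cdot L_f^{\mathsf T}u}{Q}\le\log\big(u^{\mathsf T}L_fg\big)=0.$$

If $R>h(p)$, (11) provides $f$ and $u$ with $\mathbb E_p\log k_u<R$. The law of large numbers, Markov's inequality for $\Gamma_k$, and Lemma 3 with $m$ large complete the proof of (a).

For (b), fix $f$ and let $u$ minimize $\sum_ap(a)k_u(a)^\alpha$. A minimizer exists as in Lemma 1(c), because $L_f$ is positive. Put $Q\propto p\,k_u^\alpha$. With this $Q$ held fixed, the stationarity conditions say that $u$ is also stationary for $u'\mapsto\mathbb E_Q\log k_{u'}$. That function is convex in $\log u'$, so $u$ minimizes it. By (11),

$$\log\sum_ap(a)k_u(a)^\alpha=\alpha\,\mathbb E_Q\log k_u-D(Q\|p)\le\alpha h_f(Q)-D(Q\|p).$$

Lemma 3 now gives the upper bound in (b).

*Proof of (c).* Each $h_f$ is concave and takes values in $[0,\log(q/w)]$, so it is continuous at the interior point $p$. For the unique minimizer $f$, it follows that $h=h_f$ near $p$. Any maximizer $Q$ of $\alpha h_f(Q)-D(Q\|p)$ satisfies $D(Q\|p)\le\alpha\log(q/w)$. For small $\alpha$ it lies in that neighborhood of $p$, and the two bounds agree. ∎

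### B. Channels with Exponent Zero

Call $W$ *triangular* if its inputs can be ordered so that each input can produce an output that no later input can produce. A BEC with erasure probability below one is triangular. So is a nontrivial Z-channel, although one of its two inputs is never identified by an output.

**Theorem 3.** *Let $W$ be any channel and let $\alpha>0$. If $W$ is triangular, then $\mathcal G^{(d)}_\alpha(\infty)=1$ for every $n$ and $P$. Otherwise, for $P=p^n$ and $p_{\min}=\min_ap(a)$,*

$$\liminf_{n\to\infty}\frac1n\log\mathcal G^{(d)}_\alpha(\infty)\ge-\alpha\log(1-p_{\min}w)>0.$$

The proof uses a rank argument of the kind introduced for Shannon and Sperner capacities [13], [14]. It also uses Turán's bound: a graph with $v$ vertices and $e$ edges has an independent set of size at least $v^2/(2e+v)$.

*Proof.* Suppose that $W$ is triangular. Label the inputs $1,\dots,q$ in the given order, and let $f(a)$ be the output associated with $a$. With $u(a)=s^a$, we have

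$$k_u(b)=\sum_{a\ge b}s^{a-b}L_f(a,b)\to1\qquad\text{as }s\to0.$$

Lemma 3 with product weights gives the first claim.

Now suppose that $W$ is not triangular. Repeatedly delete an input that has an output which no other remaining input can produce. The process stops at a set $S$ of size $\sigma\ge2$ such that no output can be produced by exactly one member of $S$. For each output letter $y$ we can therefore choose $\phi_y\in\mathbb R^S$ with coordinate sum zero and support exactly $\{a\in S:W(y|a)>0\}$.

Fix a deterministic schedule, and let $k$ be the least integer with $\Pr(N\le k)\ge3/4$. Then $\mathbb E[N^\alpha]\ge k^\alpha/4$. The strings with $\Pr(N\le k\mid X=x)\ge1/2$ have total probability at least $1/2$. They include a subset $A$ of one type class with $P(A)\ge\frac12(n+1)^{-q}$.

Order $A$ as in Lemma 4, and let $y_x$ attain the minimum in $T_n\mathbf 1_{A_x}(x)$. Call $(x,z)$ *linked* if $x\in A$, $z\in A_x$ and $W^n(y_x|z)>0$. Every pair $(x,x)$ with $x\in A$ is linked. A linked pair satisfies $W^n(y_x|z)/W^n(y_x|x)\ge w^{d(x,z)}$. Since $P$ is constant on $A$, (3) gives

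$$\sum_{(x,z)\text{ linked}}P(x)\,w^{d(x,z)}\le72kP(A).\tag{12}$$

Put $\beta=p_{\min}w$, and generate a random subcube $C$ as follows. Independently, each coordinate is *free* with probability $\sigma\beta$, and is fixed to the letter $a$ with probability $p(a)-\beta\mathbf 1\{a\in S\}$. The free coordinates range over $S$. Let $\ell$ be their number.

A uniform point $U$ of $C$ has law $p^n$. Given $U=x$, the coordinates are free independently, each with probability at most $w$. Thus $\Pr(z\in C\mid U=x)\le w^{d(x,z)}$. If $J$ is the number of linked pairs inside $C$, then (12) gives

$$\mathbb E[\sigma^{-\ell}J]=\sum_{(x,z)\text{ linked}}\Pr(U=x,\ z\in C)\le72kP(A).\tag{13}$$

For $x\in A\cap C$, define a function on $C$ by

$$\Phi_x(z)=\prod_{i\text{ free}}\phi_{(y_x)_i}(z_i).$$

It is nonzero exactly when $W^n(y_x|z)>0$. All these functions lie in a space of dimension $(\sigma-1)^\ell$. On a subset of $A\cap C$ in which no two distinct strings are linked, the matrix $\Phi_x(z)$ is triangular with nonzero diagonal. Such a subset has at most $(\sigma-1)^\ell$ elements. Turán's bound therefore gives

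$$J\ge\frac{|A\cap C|^2}{2(\sigma-1)^\ell}.$$

Write $\nu=|A\cap C|/\sigma^\ell$, so that $\mathbb E\nu=P(A)$. By Cauchy–Schwarz,

$$\mathbb E[\sigma^{-\ell}J]\ge\frac12\mathbb E\big[\nu^2(1-1/\sigma)^{-\ell}\big]\ge\frac{P(A)^2}{2\,\mathbb E[(1-1/\sigma)^\ell]}=\frac{P(A)^2}{2(1-\beta)^n}.$$

Together with (13), this gives $k\ge P(A)(1-\beta)^{-n}/144$, which proves the theorem. ∎

**Remark 4.** For $q\ge3$, we have not determined the moment exponent when the bounds of Theorem 2(b) differ, nor the threshold rate of a general channel with zero entries. We have also not optimized the number of agents used by Lemma 3.
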